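# An iterated-logarithm threshold for stability under arbitrary update gating in random recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An update gate changes how fast each unit of a recurrent neural network (RNN) follows its input. It moves no fixed point, and it is absent from the spectral stability criterion of the gated RNN. Here we ask how strongly a random network can be coupled if it must return to rest whatever its update gates do. For $N$ units with independent Gaussian couplings, no biases and no direct input, we prove that the critical gain has order $1/\sqrt{\log\log N}$. Below a constant multiple of this scale, with a constant output gate, every trajectory of the nonlinear network converges and exceeds its initial norm by at most a factor of eight. The limit is the rest state if each gate has infinite time integral. With high probability this holds for all gate signals at once, including those designed from the couplings. Above a larger multiple, a periodic gate signal makes the rest state unstable. The classical criterion for asynchronous updates guarantees stability only up to gains of order $N^{-1/2}$.

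## I. Introduction

Gating lets the units of an RNN adjust their own time constants. Krishnamurthy, Can and Schwab [1] added update and output gates to the classical random network [2] and mapped the resulting phases. In their theory the update gate reshapes the Jacobian spectrum, but does not move the line on which the rest state loses stability. Spectral criteria have also been derived for discrete-time gated networks [3, 4], and the insensitivity of stability to fixed random rates is known in ecology [5].

These criteria describe gates held at fixed values. Gates are useful because they vary, and Ref. [1] itself drives the update gate with an input in order to erase memories. Random variation of the *couplings* can be stabilizing [6]. A trained or driven gate, however, need not be random, and it may be correlated with the couplings. This suggests a question: **up to what gain is a random network stable under every possible update gate?**

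The closest theory is that of asynchronous iteration. Chazan and Miranker [7] showed that a linear iteration converges under arbitrary update orders and delays exactly when the entrywise absolute value of its matrix has spectral radius below one. For a random network this requires a gain of order $N^{-1/2}$. An update gate introduces no transmission delays, so it belongs to the class of desynchronized systems [8], for which no algebraic stability criterion exists in general [9]. The order of updates is also known to cost logarithmic factors in Gauss–Seidel methods [10].

In this work we determine the order of the critical gain for Gaussian couplings. The main result is stability up to gain $c/\sqrt{\log\log N}$, uniformly over gate signals of any duration. A matching construction shows that this order is sharp. The iterated logarithm is related to the square variation of a random walk: over the best partition of $T$ steps, the squared increments sum to about $2T\log\log T$ [11, 12]. In a network, the gates also shape the signals that are being sampled. We show that this feedback changes only the constant.

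## II. The gated network with an arbitrary update gate

Without biases or direct input, the model of Ref. [1] is

$$\dot h=\sigma_z(z)\odot\big[-h+J^h(\phi(h)\odot\sigma_r(r))\big],$$

$$\tau_z\dot z=-z+J^z\phi(h)+I^z(t),\qquad \tau_r\dot r=-r+J^r\phi(h).$$

Here $\phi(x)=\tanh(g_hx)$ and $\sigma_{z,r}(x)=(1+e^{-\alpha_{z,r}x})^{-1}$. The entries of $J=J^h$ are independent $\mathcal N(0,1/N)$ variables.

We regard $\sigma(t)=\sigma_z(z(t))$ as an arbitrary signal and study

$$\dot h_j=\sigma_j(t)\,(-h_j+\eta_j),\qquad \eta=gJ\varphi(h),\qquad g=g_h/2. \tag{1}$$

Two choices of $\varphi$ are relevant:

- $\varphi(x)=\tanh(g_hx)/g_h$ gives the full nonlinear network with $\alpha_r=0$.
- $\varphi(x)=x$ gives the linearization at $h=r=0$, for every $\alpha_r$.

A statement about all $\sigma$ covers every $J^z$, $\alpha_z$, $\tau_z$ and $I^z$. Conversely, if $\alpha_z\ne0$, any smooth $\sigma(t)\in(0,1)^N$ is produced at the rest state by $I^z=\tau_z\dot z+z$, with $z=\sigma_z^{-1}(\sigma)$.

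We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *There are constants $c,C$ such that the following hold for both choices of $\varphi$.*

*(a) With high probability, simultaneously for all $0<g\le c/\sqrt{\log\log N}$, all measurable $\sigma:[0,\infty)\to[0,1]^N$ and all initial states, the solution of Eq. (1) converges and*

$$\sup_{t\ge0}|h(t)|\le 8\,|h(0)|.$$

*If $\int_0^\infty\sigma_j\,dt=\infty$ for every $j$, the limit is zero.*

*(b) Let $g=g_N$ be deterministic, with $C/\sqrt{\log\log N}\le g\le1$. With high probability there is a smooth periodic $\sigma(t)\in(0,1)^N$, depending on $J$, for which the linearization at $h=0$ has a Floquet multiplier of modulus greater than one.*

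The sign of the instantaneous spectrum gives no warning of this threshold. With high probability $\|J\|\le3$. For $g<1/3$ the rest state is then the only fixed point. For any constant positive gates,

$$\frac{d}{dt}\sum_j\frac{h_j^2}{2\sigma_j}\le-(1-3g)|h|^2, \tag{2}$$

so every frozen network is globally stable.

## III. Weakly coupled networks relax under every update gate

### A. Gating and saturation are averages of sample-and-hold operations

A *sampler* $\Pi$ assigns to each unit a locally finite set of *ticks* in $(0,\infty)$. The signal $(\Pi\eta)_j(t)$ is the value of $\eta_j$ at the last tick at or before $t$, and is zero before the first tick. A *cascade* is a sequence of layers

$$x^0_j(t)=v_j\mathbf 1[t<t_j],\qquad x^q=\Pi_q(gJx^{q-1})\quad(q\ge1). \tag{3}$$

Here $t_j\in(0,\infty]$, and all ticks and all finite $t_j$ are distinct. The samplers may differ between layers. The following estimate is proved in Appendices A and B.

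**Proposition 2.** *There is a constant $c_1>0$ such that, with high probability, every cascade with $g\le c_1/\sqrt{\log\log N}$ satisfies $|x^q(t)|\le4|v|$ for all $q$ and $t$.*

*Proof of Theorem 1(a).* Let $\mathrm{clip}_a$ be the projection onto $[-a,a]$. Then $\varphi=\int\mathrm{clip}_a\,\nu(da)$ for a probability measure $\nu$. In the nonlinear case $\nu(da)=-\varphi''(a)\,da$ on $(0,\infty)$, and in the linear case $\nu=\delta_\infty$.

Fix a solution of Eq. (1). The function $u=\mathrm{clip}_a(h_j)$ satisfies, almost everywhere,

$$\dot u=\sigma_j(t)\,\mathbf 1[|h_j(t)|<a]\;(\eta_j-u).$$

Saturation therefore acts as one more update gate.

For each unit, draw $a_j$ from $\nu$, and then draw Poisson ticks with intensity $\sigma_j\mathbf 1[|h_j|<a_j]$. Call this sampler $\Pi$. Let $t_j$ be its first tick and put $v_j=\mathrm{clip}_{a_j}(h_j(0))$. Variation of constants gives

$$\varphi(h)=\mathbb E\,x^0+\mathbb E\,\Pi\,(gJ\varphi(h)).$$

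The same formula with all $a_j=\infty$ has $h$ on its left side.

This Volterra equation has a bounded kernel, so its iteration converges on bounded time intervals. Using independent samplers in successive iterations gives

$$h(t)=\sum_{q\ge0}\mathbb E\,x^q(t).$$

The $q$th term is layer $q$ of a random cascade with $|v|\le|h(0)|$. Its ticks are almost surely distinct.

Take $c=c_1/2$ and apply Proposition 2 at gain $2g$. This gives $|x^q(t)|\le4\cdot2^{-q}|h(0)|$, and hence the bound on $h$.

Each $x^q$ is eventually constant, by induction on $q$. Dominated convergence shows that $h(t)$ converges. If every $\sigma_j$ has infinite integral, Eq. (1) forces the limit to satisfy $h=gJ\varphi(h)$, so it is zero. ∎

### B. Why only an iterated logarithm is lost

The proof of Proposition 2 measures time by accumulated activity. It then shows that only $m\asymp\log N$ dyadic timescales interact, however long the schedule is. Estimating each scale by $\|J\|$ would lose a factor $m$.

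Now consider nested time intervals around one instant. The sets of units that tick in them are nested, so each unit makes one choice among $m+1$ possibilities. The schedule has entropy $O(N\log m)$ there, and Gaussian concentration turns this into a loss of $\sqrt{\log m}$.

One more step is needed for units that hold their values across many scales. Many short intervals share nearly the same set of ticking units, and the gates cannot favor all of them at once. Appendix B.5 makes this precise.

## IV. A periodic update gate shows that the threshold is sharp

The construction for Theorem 1(b) uses $T=N^{o(1)}$ input units, $T$ output units and a large bath. The inputs are released one at a time, so each bath unit receives a random walk.

A bath unit closes its gate over those stretches where its incoming and outgoing weights are unusually well aligned. It has $d\asymp\log T$ scales to choose from, so it can wait for an alignment of probability $1/d$. Such an alignment has size about $\log d$. The transfer from inputs to outputs then has gain of order $g^2\log d\asymp g^2\log\log N$.

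Exchanging inputs and outputs closes the loop. Appendix C gives the proof, including the recurrent interactions within the bath.

## V. Stability thresholds for the two gates

For comparison, suppose the output gate can also be driven. The linearized dynamics become

$$\dot h=\sigma(t)\odot\big[-h+g_hJ(\rho(t)\odot h)\big],\qquad \rho(t)\in[0,1]^N.$$

| Gates that vary arbitrarily | Order of the critical gain |
|---|---|
| Output gate only | $1$ |
| Update gate only | $(\log\log N)^{-1/2}$ |
| Both | $N^{-1/2}$ |

The middle row is Theorem 1, and the other two are elementary. The first follows from the argument of Eq. (2) and the circular law.

The last row is the mechanism of Ref. [7]. With high probability, uniformly in $i$,

$$\sum_j|J_{ij}|\sim\sqrt{2N/\pi},\qquad \sum_{j\ne i}(J_{ij})_+\sim\sqrt{N/2\pi}.$$

If $g_h\le N^{-1/2}$, the maximum norm cannot increase. If $g_h\ge3N^{-1/2}$, relax the units one at a time. While unit $i$ relaxes, open only the output gates of those $j\ne i$ with $J_{ij}>0$. Each sweep multiplies the smallest coordinate of a positive state by at least $1.1$.

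## VI. Discussion

*Significance of the update gate.* For a Gaussian network, complete freedom in the update gates reduces the stable range of gains by a factor of order $\sqrt{\log\log N}$. Theorem 1(a) places no restriction on the gate weights, so it remains valid when they are trained with $J^h$ fixed. Its bound on transient amplification does not depend on $N$.

*Significance of the output gate.* The two gates together are far more destabilizing than either alone. The output gate can then present a different coupling pattern to each unit that the update gate selects.

*Limitations.* Our constants are not optimized, and part (b) is an asymptotic statement that needs extremely large $N$. Its gate signal is built from $J$. For $\alpha_r\ne0$, part (a) covers only the linearized dynamics. The square-variation law suggests a threshold asymptotic to $1/\sqrt{2\log\log N}$, but we have proved only its order.

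## Appendix A: Details of the Gaussian estimates

Put

$$A=J/3,\qquad m=\lceil5\log_2N\rceil,\qquad \theta=\sqrt{\log m}.$$

Throughout, $N$ is large. We use two standard facts [16]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $k\times k$ matrix has mean norm at most $2\sqrt k$. In particular, $\|A\|\le1$ with high probability.

We also use Gaussian conditioning, as in Ref. [13].

**(F)** *Suppose $J$ is applied to $d\le N$ vectors, each determined by the earlier products. Then there is a standard Gaussian $N\times d$ matrix $\Gamma$ such that each of these vectors $u$ satisfies $Ju=N^{-1/2}\Gamma a$ for some $a$ with $|a|=|u|$.*

To see this, orthonormalize the vectors as they arrive, adding a new direction whenever one is dependent. Given the past, $\sqrt NJ$ maps each new direction to a standard Gaussian vector. These images are the columns of $\Gamma$.

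**Lemma 3.** *With high probability, for all $e,f\in\mathbb R^N$,*

$$|\langle f,Ae\rangle|\le\frac{C\theta}{\sqrt N}\big(|f|\,\|e\|_1+|e|\,\|f\|_1\big)+\frac Cm|e||f|.$$

*Proof.* Let $s=\lceil N/m^3\rceil$. For $k\ge s$ there are at most $(3m^3)^{2k}$ submatrices of size $k\times k$. By a union bound, all of them have norm at most $C\theta\sqrt{k/N}$.

Order the coordinates of $e$ by decreasing modulus. Let $e^{(0)}$ keep the first $s$, and let $e^{(b)}$ keep the ranks in $(2^{b-1}s,2^bs]$. Monotonicity gives $\sum_{b\ge1}\sqrt{2^bs}\,|e^{(b)}|\le C\|e\|_1$. Split $f$ in the same way, and write

$$\langle f,Ae\rangle=\sum_{b\ge0}\langle f^{(\le b)},Ae^{(b)}\rangle+\sum_{b\ge1}\langle f^{(b)},Ae^{(<b)}\rangle.$$

The terms with index $b$ involve at most $2^bs$ rows and columns. The submatrix bound gives the last term of the lemma from $b=0$, and the first term from $b\ge1$. ∎

Let $P_S$ be the coordinate projection onto $S$. A *chain* is a nested family of at most $m$ sets of units. A *word* of length $i\ge0$ is a product $P_{S_1}A\cdots P_{S_i}A$. A vector is *sparse* if it has at most $N/m^3$ nonzero entries.

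**Lemma 4.** *With high probability the following holds for every $1\le p\le m$, and also with $A^T$ in place of $A$. Take any $2p$ chains and at most $m^3$ vectors $\xi_b=(X_b-X_b')e_b$. Here $e_b$ is sparse with $|e_b|\le3$, and each of $X_b,X_b'$ is zero or a word of length at most $p$ in sets from the chains. Then*

$$\sum_j\max_b\frac{(A\xi_b)_j^2}{(|\xi_b|+1/m)^2}\le Cp\,\theta^2.$$

*Proof.* First fix the chains, the words and the $e_b$. Computing all $A\xi_b$ takes $d\le3m^4$ products with $J$. By (F), the square root of the left side is at most $N^{-1/2}F(\Gamma)$, even with $1/m$ omitted, where

$$F(\Gamma)=\sup_{|a_b|\le1}\Big(\sum_j\max_b(\Gamma a_b)_j^2\Big)^{1/2}.$$

The expression inside the supremum is a seminorm in $(a_b)$. So $F$ is at most twice its maximum over a product of $\frac12$-nets, which has at most $5^{dm^3}\le e^N$ points. At each point, the expression is 1-Lipschitz in $\Gamma$ and has mean at most $C\theta\sqrt N$. Hence for any $C_2$ there is $C_1$ such that

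$$\mathbb P\big(F>C_1\theta\sqrt{pN}\big)\le m^{-C_2pN}.$$

There are at most $(m+1)^{2pN}$ choices of chains and $e^N$ lists of words. The sparse vectors of norm at most 3 have an $m^{-3}$-net of size $(Cm^6)^{N/m^3}$, which gives at most $(Cm^6)^N$ lists of vectors. For large $C_2$, a union bound covers all these choices and all $p$.

Finally, moving $e_b$ to the net changes $\xi_b$ by at most $2m^{-3}\le1/m$. The resulting error in the square root of the left side is at most $m(m^3\cdot4m^{-6})^{1/2}\le1$. ∎

## Appendix B: Details of the bound on cascades

We prove Proposition 2 on the event that $\|A\|\le1$ and Lemmas 3 and 4 hold. Put $\gamma=3g\le1/4$. The argument uses the dyadic decomposition of Rademacher and Menshov, on a randomly shifted grid as in Ref. [14].

### 1. An energy for each layer

Fix a finite time horizon and finitely many layers. Extend the cascade to negative times, so that all layers start at zero and $x^0_j$ jumps to $v_j$ at time $-j$. Count $-j$ and $t_j$ as the ticks of layer 0. Define

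$$\eta^0=0,\qquad \eta^q=\gamma Ax^{q-1},\qquad y^q=\eta^q-x^q.$$

Number all ticks $1,\dots,M$ in temporal order and call them *steps*. Index the states by $0,\dots,M$.

The ticks of unit $j$ in a given layer divide $\{0,\dots,M\}$ into *holds* $H=\{s,\dots,s'-1\}$. The *end steps* of $H$ are $s$ and $s'$, when these lie in $\{1,\dots,M\}$. Its *amplitude* is $o_H=\max_{t\in H}|y_j(t)|$, attained at some $t_H$, and its *weight* is $o_H^2$. In a layer $q\ge1$,

$$y^q_j(t)=\eta^q_j(t)-\eta^q_j(s)\qquad(t\in H). \tag{B1}$$

Let $W^2$ be the maximum, over layers and over $\lambda>0$, of the total weight of that layer's holds with $\lambda\le o_H<N\lambda$. We claim that

$$W\le|v|. \tag{B2}$$

This implies the proposition. Every amplitude is at most $W$, so taking $\lambda=2W/N$ gives $|y^q(t)|^2\le W^2+4W^2/N$. Thus $|x^q|\le\gamma|x^{q-1}|+2|v|$, and $|x^q|\le4|v|$ by induction.

Layer 0 has total weight $|v|^2$. So if (B2) fails, then $W>0$ is attained in some layer $q\ge1$. We derive a contradiction. Rescale $v$ so that the maximizing $\lambda$ equals 1.

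The *targets* are the holds of layer $q$ with $1\le o_H<N$. Their total weight is $W^2$.

The *sources* are the holds of the lower layers. In layer $q-1-p$, multiply $y$ and the amplitudes by $2^{-p}$. Call a source *small* if $o_H<1/N$, *large* if $o_H\ge N^2$, and *medium* otherwise. By maximality of $W$, the medium sources have total weight at most $4W^2$, and there are at most $2W^2/N^4$ large sources.

### 2. A time axis with only $m$ scales

The *span* $H^\circ$ of a target consists of the steps $s+1,\dots,t_H$. It is nonempty by (B1). Spans belonging to one unit are disjoint.

Give each step a cell of length $W^2/M$. Add $o_H^2$ to the first and last cells of each span, and to the cells of the end steps of each medium source. Lay the cells out in order on $[0,L]$, with each step occurring at the center of its cell. Then

$$W^2\le L\le11W^2.$$

Identify a span with the union of its cells. Identify a source with the interval between its end steps, using $0$ or $L$ for a missing one. For intervals, $|\cdot|$ denotes length.

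Discard every target whose span is longer than $N^4$ or contains an end step of a large source. There are at most $(L+4W^2)/N^3$ of these, each of weight below $N^2$. The remaining targets have total weight at least $W^2/2$.

Shift the standard dyadic grid by a uniform random element of $[0,2^m]$. All expectations in this appendix refer to this shift. A *piece* of a target is a maximal dyadic subinterval of its span that contains a step. Each target has at most two pieces of each length. Sums over $I$ run over the distinct intervals that occur as pieces.

Let $\hat I$ be the parent of a piece $I$. It contains an endpoint of the span, and hence the first or last step of the span. Since $\hat I$ contains a cell boundary, it contains at least half of every cell whose center it contains. Therefore

$$\text{the cells centered in }\hat I\text{ have total length at most }4|I|. \tag{B3}$$

In particular $1/4\le|I|\le N^4$. At most $m$ lengths occur, and $\sum_I|I|\le mL$.

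Set $f_{I,j}=y^q_j(t_H)$ if $I$ is a piece of a target $H$ of unit $j$, and $f_{I,j}=0$ otherwise. By (B3), $|f_I|\le2\sqrt{|I|}$.

Write $\Delta_I$ for the increment over $I$. For an interval $U$, let $S_i(U)$ be the set of units of layer $q-i$ that tick in $U$. A unit that does not tick does not move. So in any layer, before rescaling, $\Delta_Ix=P_S(\Delta_I\eta-\Delta_Iy)$, where $S$ is the set of units that tick in $I$. Iterating through the layers gives

$$\Delta_I\eta^q=\gamma\sum_{p=0}^{q-1}(2\gamma)^pAX_p(I)\,e^p_I.$$

Here, with the rescaled $y$,

$$X_p(U)=P_{S_1(U)}A\cdots P_{S_p(U)}A,\qquad e^p_I=-P_{S_{p+1}(I)}\Delta_Iy^{q-1-p}.$$

Together with (B1), this yields

$$\frac{W^2}2\le\gamma\sum_p(2\gamma)^p\,\Psi_p,\qquad \Psi_p=\sum_I\langle f_I,AX_p(I)e_I^p\rangle. \tag{B4}$$

We will prove

$$\mathbb E|\Psi_0|\le C\theta L,\qquad \mathbb E|\Psi_p|\le Cp^2\theta^2L\quad(p\ge1). \tag{B5}$$

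Then (B4) gives $1\le C(\gamma\theta+\gamma^2\theta^2)$, which is false when $c_1$ is small enough. This proves (B2).

### 3. Deep and shallow contributions

Fix $p$ and drop it from $e^p_I$ and $X_p$. Sources now belong to layer $q-1-p$, so their lengths sum to at most $NL$. The same bound holds for the spans.

If unit $j$ ticks in $I=(a,b]$, then $e_{I,j}=y_j(a)-y_j(b)$. Attribute these two terms to the holds containing $a$ and $b$, and say that $I$ *cuts* those holds.

A cut hold has an end step in $I$, so it is not large. Small sources contribute a vector of norm at most $2/\sqrt N\le4\sqrt{|I|/N}$. By (B3), any selection of the contributions to $e_I$ has norm at most $3\sqrt{|I|}$. It follows that $|\Psi_p|\le6mL$, so we may assume $p\le m$.

A source $H$ is cut by at most two intervals of each length. It can be cut at length $2^\ell$ only if it contains a grid point of that level. Thus

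$$\mathbb P(H\text{ is cut at length }2^\ell)\le2^{-\ell}|H|. \tag{B6}$$

Call the contribution of a medium source *deep* if $|I|\le m^{-3}|H|$, and *shallow* if $m^{-3}|H|<|I|\le m^3|H|$. This splits $e=e^{\rm d}+e^{\rm s}+e^{\rm rest}$. Split $f=f^{\rm d}+f^{\rm s}$ in the same way, using $|H^\circ|$.

By (B6) and the bound on small sources, $\mathbb E\sum_I|e_I^{\rm rest}|^2\le CL/m^3$. By Cauchy–Schwarz, this part contributes at most $CL$ to $\mathbb E|\Psi_p|$. We drop it.

A geometric sum gives $\sum_I|I|\,\#\mathrm{supp}\,e_I^{\rm d}\le4NL/m^3$, and likewise for $f^{\rm d}$. The intervals where either vector fails to be sparse therefore have total length at most $8L$. They contribute at most $48L$, and we drop them too.

Each hold has $O(\log m)$ shallow contributions, so

$$\sum_I\big(|e_I^{\rm s}|^2+|f_I^{\rm s}|^2\big)\le C\theta^2L. \tag{B7}$$

Summing geometrically over lengths, and using (B6) when $|I|>|H|$, we also get

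$$\mathbb E\sum_I\sqrt{|I|}\,\|e_I\|_1\le C\sum_{H\text{ medium}}o_H\sqrt{|H|}\le C\sqrt N\,L.$$

The same bound holds for $f$. Lemma 3 now gives $\mathbb E|\Psi_0|\le C\theta L$. From here on, $1\le p\le m$.

### 4. Terms with a shallow factor

For a family of vectors $w_I$, define

$$w_j^*(t)=\max_{I\ni t}\frac{|w_{I,j}|}{\sqrt{|I|}}.$$

As $I$ runs over the intervals containing $t$, each $S_i(I)$ runs over a chain. Lemma 4 therefore gives

$$\sum_j\int w_j^*(t)^2\,dt\le Cp\,\theta^2L, \tag{B8}$$

both for $w_I=AX(I)e^{\rm d}_I$ and for $w_I=(AX(I))^Tf_I^{\rm d}$.

*Shallow $f$, shallow $e$.* By (B7) and $\|A\|\le1$, the contribution is at most $C\theta^2L$.

*Shallow $f$, deep $e$.* Take $w_I=AX(I)e_I^{\rm d}$. The pieces of one unit are disjoint, so $\sum_I\sum_{j\in\mathrm{supp}f_I}w_{I,j}^2$ is at most the left side of (B8). With (B7), the contribution is at most $C\sqrt p\,\theta^2L$.

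*Deep $f$, shallow $e$.* Take $w_I=(AX(I))^Tf_I^{\rm d}$. Let $\zeta_j$ be the uncentered Hardy–Littlewood maximal function of $w_j^*$. Then $|w_{I,j}|\le2\sqrt{|I|}\,\zeta_j(t)$ whenever $t$ is within distance $|I|$ of $I$.

Fix a medium source $H$ of unit $j$ and an interval $I$ that cuts it.

- If $|I|\le|H|$, average $\zeta_j^2$ over the points of $H$ whose distance from the end step in $I$ lies in $(|I|/2,|I|]$. For each end step these sets are disjoint across lengths. Hence the sum of $w_{I,j}^2$ over all such $I$ is at most $C\int_H\zeta_j^2$.
- If $|I|>|H|$, averaging over $H$ gives $w_{I,j}^2\le4(|I|/|H|)\int_H\zeta_j^2$.

Let $\rho_H$ be the largest ratio $|I|/|H|$ among the shallow cuts of $H$, or zero if there are none. By (B6), $\mathbb E\rho_H\le C\theta^2$. Use Cauchy–Schwarz in the first case and a geometric sum in the second:

$$\sum_{I\text{ shallow cut of }H}|w_{I,j}|\le C(\theta+\sqrt{\rho_H})\Big(\int_H\zeta_j^2\Big)^{1/2}.$$

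Multiply by $o_H$ and sum over $H$. Cauchy–Schwarz, the $L^2$ maximal inequality and (B8) bound the expected contribution by $C\sqrt p\,\theta^2L$.

### 5. The term with two deep factors

Call a piece a *left* piece if its parent contains the left endpoint of the span. We bound the part of $f^{\rm d}$ that comes from left pieces, and denote it by $f$. The remaining part is treated by reflecting the argument.

Choose $k_0$ with $m\le2^{k_0}<2m$. Set $U_0(I)=Q_0(I)=I$. For $k\ge1$, let $U_k(I)$ be the union of the $k$th ancestor of $I$ and the next two dyadic intervals of that length to its right. Let $Q_k(I)$ be the last of these three intervals.

The interval $U_k(I)$ increases with $k$ and with $I$. We have $X(I)e_I^{\rm d}=\sum_{k=0}^{k_0}\xi_I^k$, where

$$\xi_I^k=\big[X(U_k(I))-X(U_{k+1}(I))\big]e_I^{\rm d}\quad(k<k_0),\qquad \xi_I^{k_0}=X(U_{k_0}(I))\,e_I^{\rm d}.$$

**Size of the differences.** We claim that

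$$\sum_I|\xi_I^k|^2\le Cp^3\theta^2L\quad(k<k_0),\qquad \sum_I|\xi_I^{k_0}|^2\le9mL. \tag{B9}$$

The second bound is immediate. For the first, change one projection at a time. This gives $|\xi_I^k|\le\sum_{i=1}^p|P_{D_i(I)}w^i_I|$, where

$$D_i(I)=S_i(U_{k+1}(I))\setminus S_i(U_k(I)),$$

$$w_I^i=AP_{S_{i+1}(U_k(I))}A\cdots P_{S_p(U_k(I))}A\,e^{\rm d}_I.$$

For $i=p$ this means $w^p_I=Ae^{\rm d}_I$. Each family $w^i$ satisfies (B8), because $U_k(I)$ increases with $I$.

Fix $i$ and $j$, and consider the intervals with $j\in D_i(I)$.

- For $k\ge1$ they are disjoint, because $U_{k+1}(I)=U_k(\hat I)$.
- For $k=0$, a point in the middle third of such an interval lies at distance between $|I|/3$ and $6|I|$ from the nearest tick of $j$ in layer $q-i$. So the middle thirds overlap at most five times.

In both cases $\sum_{I:\,j\in D_i(I)}(w^i_{I,j})^2\le15\int(w^{i*}_j)^2$. Summing over $j$ and using the triangle inequality over $i$ proves (B9).

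**Gain from shared ancestors.** For fixed $k$ and $t$, let

$$\mathcal F_t=\{I:\ f_I\ne0,\ t\in Q_k(I)\}.$$

This family has at most $m2^k\le m^3$ members. It has two further properties.

First, each unit lies in the support of at most two of its vectors $f_I$. For $k=0$ this follows from the disjointness of pieces. For $k\ge1$, let $I$ be a deep left piece of a span with left endpoint $a$. If $t\in Q_k(I)$, then

$$2^k|I|\le t-a\le3\cdot2^k|I|\le m^3|I|\le|H^\circ|.$$

Thus $t$ lies in the span, which is then determined by $t$ and the unit. At most two lengths $|I|$ are possible, and a span has at most one left piece of each length. This also shows that $Q_k(I)\subset[0,L]$.

Second, the words in $\xi^k_I$, for $I\in\mathcal F_t$, use only $2p$ chains. For $k=0$ this holds because the intervals $I\ni t$ are nested. For $k\ge1$, write $Q=Q_k(I)$. Then $U_k(I)$ is $Q$ together with its two left neighbors, and $U_{k+1}(I)$ is $\hat Q$ together with one neighbor on each side. Both families are nested as $Q\ni t$ varies.

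Lemma 4 therefore supplies a vector $\zeta$ with $|\zeta|^2\le Cp\,\theta^2$ and

$$|(A\xi^k_I)_j|\le\zeta_j\big(|\xi^k_I|+\sqrt{|I|}/m\big)\qquad(I\in\mathcal F_t).$$

By the first property and Cauchy–Schwarz,

$$\sum_{I\in\mathcal F_t}\frac{|\langle f_I,A\xi_I^k\rangle|}{|I|}\le C\sqrt p\,\theta\Big(\sum_{I\in\mathcal F_t}\Big[\frac{|\xi_I^k|^2}{|I|}+\frac1{m^2}\Big]\Big)^{1/2}.$$

Integrate over $t\in[0,L]$, using $|Q_k(I)|=2^k|I|$ and Cauchy–Schwarz once more:

$$\sum_I|\langle f_I,A\xi_I^k\rangle|\le C\sqrt p\,\theta\,2^{-k/2}\sqrt L\,\Big(\sum_I|\xi_I^k|^2+L\Big)^{1/2}.$$

By (B9), the terms with $k<k_0$ sum to at most $Cp^2\theta^2L$. Since $2^{k_0}\ge m$, the last term is at most $C\sqrt p\,\theta L$. This proves (B5), and hence Proposition 2. ∎

## Appendix C: Details of the destabilizing gate

### 1. The schedule

Let $d=\lfloor\sqrt{\log N}\rfloor$ and $T=4^d$, so that $\log N\ll T=N^{o(1)}$. Choose disjoint sets $U$ and $V$ of $T$ *visible* units each, both indexed by $1,\dots,T$. Choose a further *bath* $B$ of $n=\lfloor N/100\rfloor$ units. All other units stay at zero with closed gates.

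With high probability, $J$ restricted to $U\cup V\cup B$ has norm at most $1/4$. Opening only the gates of a subset $S$ for a long time then drives $h_S$ to the solution of $h_S=g(Jh)_S$. Call this limiting linear map a *move* on $S$.

A *block* is a 4-adic subinterval of $\{1,\dots,T\}$ of size at least four. For a block $Q$, define vectors supported on $Q$ and constant on its quarters by

$$\psi_Q=|Q|^{-1/2}(+,+,-,-),\qquad \psi'_Q=|Q|^{-1/2}(-,+,+,-).$$

Each family is orthonormal. Their pairing is a form of Petermichl's dyadic shift [15].

For a bath unit $j$, put

$$a=\sqrt N(J_{ij})_{i\in V},\quad b=\sqrt N(J_{jk})_{k\in U},\quad \alpha_Q=\langle a,\psi'_Q\rangle,\quad \beta_Q=\langle b,\psi_Q\rangle.$$

The $\alpha_Q$ and $\beta_Q$ are independent standard Gaussians. Unit $j$ *marks* $Q$ if $\alpha_Q\beta_Q>\lambda$, where $\lambda$ is chosen to give this event probability $1/d$. The Gaussian tail gives $\lambda\ge(1-o(1))\log d$. Put

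$$\mu=\mathbb E[\alpha_Q\beta_Q;\ Q\text{ marked}]\ge\lambda/d.$$

The first stage begins with bath move 0, on all of $B$. Then, for $s=1,\dots,T$:

1. Move unit $s$ of $U$.
2. Move unit $s$ of $V$.
3. If $s<T$, make bath move $s$, on the bath units that have marked no block containing both $s$ and $s+1$.

### 2. Recurrence within the bath is negligible

Let $G_j(s)$ be the last bath move, at or before $s$, that includes $j$. Let $v(s)$ be the visible state at bath move $s$. After that move,

$$h_j(s)=g\sum_{j'\in B}J_{jj'}h_{j'}(G_j(s))+g\sum_{k\in U\cup V}J_{jk}v_k(G_j(s)).$$

Iterating, the drive from the bath to a visible unit $i$ is $\sum_{k,s'}\kappa_{is,ks'}v_k(s')$. Here $\kappa=\sum_{p\ge0}\kappa^{(p)}$, with

$$\kappa^{(p)}_{is,ks'}=g^{p+2}\sum_{j_0,\dots,j_p\in B}J_{ij_0}J_{j_0j_1}\cdots J_{j_pk}\;\mathbf 1[G_{j_p}\cdots G_{j_0}(s)=s'].$$

*Orders $p>2T$.* Group the paths by their nonincreasing sequences of move times. There are at most $2^{p+T}$ such sequences. Each gives a product of submatrices, of modulus at most $4^{-p}$. So the iteration converges, and these orders contribute at most $2^{-T}$.

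*Orders $1\le p\le2T$.* The schedule is independent of $J_{BB}$, and all joint moments of the entries of $J_{BB}$ are nonnegative. Condition on the other entries, and put $x_j=|J_{ij}|$ and $y_j=|J_{jk}|$. Then

$$\mathbb E\,(\kappa^{(p)})^2\le\mathbb E\,(x^TJ_{BB}^p\,y)^2\le Cp\,|x|^2|y|^2/N.$$

For the last step, (F) gives $|x^TJ_{BB}^py|\le N^{-1/2}\|J_{BB}\|^{p-1}|y|\,|\Gamma^Tx|$, with $\Gamma$ standard Gaussian of size $n\times p$. Now apply Cauchy–Schwarz and the bound $\mathbb E\|J_{BB}\|^{8T}\le1$, which follows from Gaussian concentration.

*Order zero.* This is a sum of independent terms, with total variance $O(1/N)$.

There are $O(T^4)$ coefficients. By Chebyshev's inequality, with high probability each is within $N^{-1/3}$ of $\mathbb E\kappa^{(0)}$. With high probability, every direct coupling between visible units is also at most $N^{-1/3}$.

The mean $\mathbb E\kappa^{(0)}_{is,ks'}$ vanishes unless $i\in V$ and $k\in U$. Indeed, in every other case one Gaussian factor is independent of both the other factor and the schedule.

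Let $v_{\max}$ be the largest modulus of a visible coordinate during the stage. Up to errors $N^{-1/3+o(1)}v_{\max}$, each unit of $U$ is set to zero by its move. To the same accuracy, unit $i$ of $V$ is then set to $(Rv_U(0))_i$, where

$$R_{ik}=\frac{g^2n}N\,\mathbb E\big[a_ib_k\mathbf 1[G_j(i-1)<k]\big].$$

Since $|R_{ik}|\le1$, this gives $v_{\max}\le2T|v(0)|$. The stage therefore acts on the visible units as

$$(v_U,v_V)\mapsto(0,Rv_U),$$

with error $N^{-1/3+o(1)}$ in operator norm.

### 3. The transfer gain

For $k\ge i$ the indicator equals one, so $R_{ik}=0$. For $k<i$ it equals one exactly when a marked block contains both $k$ and $i$. Let $n_{ik}$ be the number of blocks containing both.

Expand $a$ and $b$ in the two orthonormal families and their orthogonal complements. The complementary components are centered and independent of the marks. Terms $\alpha_Q\beta_{Q'}$ with $Q\ne Q'$ have zero mean on this event, by the symmetry $(\alpha_Q,\beta_Q)\mapsto(-\alpha_Q,-\beta_Q)$. A term $\alpha_Q\beta_Q$ contributes only when no other block containing $k$ and $i$ is marked. Hence

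$$R_{ik}=\frac{g^2n}N\,\mu\,(1-1/d)^{n_{ik}-1}\sum_Q\psi'_Q(i)\psi_Q(k)\qquad(k<i).$$

Sum the term of a block $Q$ over all $k<i$. Pairs within a single quarter cancel, because the four quarters have identical weights and signs $-,+,-,+$. Pairs in different quarters give $\sum\psi'_Q(i)\psi_Q(k)=|Q|/8$, and for them $n_{ik}-1$ is the depth of $Q$. Therefore, for large $N$,

$$\|R\|\ge\frac1T\sum_{i,k}R_{ik}=\frac{g^2n\mu}{8N}\sum_{\ell=0}^{d-1}(1-1/d)^\ell\ge\frac{g^2\log\log N}{3000}.$$

If $g\ge100/\sqrt{\log\log N}$, then $\|R\|\ge3$.

### 4. Closing the loop

In the second stage, exchange $U$ with $V$, exchange $\psi$ with $\psi'$, and reverse the order of the indices. The same calculation gives the transfer matrix $R^T$.

Each stage begins by overwriting the whole bath. So the nonzero eigenvalues of the period map on $U\cup V\cup B$ are those of its visible part. That part equals $\mathrm{diag}(R^TR,0)+E$, with $\|E\|=N^{-1/3+o(1)}$. By the Bauer–Fike theorem and continuity of eigenvalues, it has an eigenvalue within $4T\|E\|=o(1)$ of $\|R\|^2\ge9$.

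Finally, make each move finite but long, and approximate the gates in $L^1$ by smooth periodic functions with values in $(0,1)$. The period map is continuous under both operations, so an eigenvalue of modulus greater than one persists. This proves Theorem 1(b). ∎
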